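# Sharing Strength without Harming Any Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider many density estimation problems arranged in overlapping groups. We ask how much sharing information can gain if no group may do worse than under separate estimation, whatever the true densities are. For large groups we give an exact answer. The best gain that can be guaranteed with $e^{\kappa g}$ groups of size $g$ converges to the value of a single-class problem with a relative entropy constraint. An empirical Bayes estimator attains this value without knowing the prior. Its harm to any group is negligible on finite sample spaces and exactly zero for Gaussian densities. Under a Gaussian prior, up to $(e/2)^{g/2}$ groups can be protected at no asymptotic cost, and this exponent is sharp. For small groups we determine the order of the gain. One can protect all triples among $N$ classes and keep a fraction $\Theta(1/\sqrt{\ln N})$ of the James–Stein gain.

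## 1. Introduction

Dudík, Blei and Schapire (2007) introduced *hierarchical maximum entropy* (HME) to estimate related densities, such as the ranges of species in a taxonomy. Their groups may overlap arbitrarily, and their guarantee bounds one weighted average of relative entropies. An average can improve while some of its terms deteriorate. In their experiments, the rarest species of one region was predicted considerably worse than by single-class maxent.

Suppose that one agency is responsible for rainforest plants, another for trees, and a third for endangered species. Each will accept a joint analysis only if its own species are estimated, on average, at least as well as they would be separately. None is willing to assume that the species are similar. We call an estimator that satisfies all of them *safe*. How much of the benefit of sharing can a safe estimator keep?

With a single group, this is the problem of minimax shrinkage (James & Stein, 1961; George, 1986; Bhagwat et al., 2026). Restricted Bayes and limited translation rules address individual classes, but must allow them some harm (Hodges & Lehmann, 1952; Efron & Morris, 1972; Bickel, 1983). The closest earlier work is that of Brown (1975) and Shinozaki (1980), who study when the usual estimator can be improved under several quadratic losses at once. Such an improvement can be very small. If the constant in the James–Stein estimator is lowered until all triples among $N$ classes are protected, its gain per class is $O(1/N)$.

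In machine learning, Duan and Wang (2023) protect individual tasks at the level of convergence rates. Multi-group learning (Rothblum & Yona, 2021; Deng & Hsu, 2024) protects groups up to an additive error of order $\sqrt{\ln(\text{number of groups})/\text{group size}}$, which does not vanish in the regime studied here. To our knowledge, the largest gain compatible with safety has not been determined before.

We show that it is given by a single-class formula. Without its entropy constraint, the formula has the form of the least favorable mixture problem of Hodges and Lehmann. The constraint expresses that an estimator must be harmless for exactly those populations that could fill one of the groups without being noticed.

Section 2 states the main theorem. Section 3 converts the formula into a prediction rule and a test. Section 4 builds the estimator, and Section 5 proves that it cannot be improved. Section 6 treats specific priors and small groups.

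## 2. Safe Estimation

Let $\mathcal Y$ be a set of $N$ classes. Class $y$ has an unknown parameter $\theta_y\in\Theta$ and data $Z_y\sim P_{\theta_y}$, independent across classes. We use two models, each with a *baseline* that estimates the classes separately.

**Finite model.** Here $\Theta$ is the set of all densities on a finite space $\mathcal X$, and $Z_y\in\mathcal X^n$ consists of $n$ independent records from $\theta_y$. Both $\mathcal X$ and $n$ are fixed. The loss of a density $p$ is the relative entropy $\mathrm{RE}(\theta_y\,\|\,p)$. The baseline is any method that maps $z$ to a strictly positive density $p^\circ_z$, such as $\ell_1$-regularized maxent.

**Gaussian model.** Class $y$ has $m_y$ samples from the Gibbs density $q_{\lambda_y}(x)\propto e^{\lambda_yx-x^2/2}$, and estimates are also Gibbs densities. Put $\theta_y=\sqrt{m_y}\,\lambda_y$. The rescaled sample mean $Z_y\sim N(\theta_y,1)$ is sufficient. The loss is

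$$2m_y\,\mathrm{RE}(q_{\lambda_y}\|\,q_{\hat\lambda_y})=(\theta_y-\hat\theta_y)^2 ,$$

so classes are weighted by sample size, as in the basic form of HME. The baseline is unregularized maxent, $\hat\theta_y=Z_y$.

An *estimator* may use all the data for every class. Its *gain* $S_y(\boldsymbol\theta)$ on class $y$ is the expected loss of the baseline minus its own. For $k\subseteq\mathcal Y$, let $S_k$ be the average of $S_y$ over $k$. Given a family $\mathcal K$ of groups, the estimator is *$\delta$-safe* if

$$S_k(\boldsymbol\theta)\ge-\delta\qquad\text{for all }k\in\mathcal K\text{ and all }\boldsymbol\theta\in\Theta^{\mathcal Y}.$$

It is *safe* if this holds with $\delta=0$. We write $g$ for the smallest group size and call $\mathcal K$ a *$\kappa$-family* if

$$\sum_{k\in\mathcal K}e^{-\kappa|k|}\le1 .$$

Any collection of at most $e^{\kappa g}$ groups qualifies, however they overlap.

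Safety involves no prior. To measure the benefit of sharing, we draw the $\theta_y$ independently from a prior $G$ and set $\Gamma_G=\mathbf E\,S_{\mathcal Y}(\boldsymbol\theta)$. A hierarchical prior of depth one has this form conditionally on its root. In the Gaussian model, we assume throughout that $\int e^{\gamma|\theta|}dG<\infty$ for some $\gamma>0$.

A *rule* $d$ estimates one class from its own data, with gain $s_d(\theta)$. For a finite measure $\mu$ on $\Theta$, define

$$P_\mu=\int P_\theta\,d\mu,\qquad s_d(\mu)=\int s_d\,d\mu,\qquad B(\mu)=\sup_d s_d(\mu).$$

Thus $B(G)$ is the largest possible $\Gamma_G$ when safety is not required. The functional $B$ is convex and positively homogeneous. It satisfies $0\le B(\mu)\le b\,\mu(\Theta)$, where $b<\infty$ bounds the expected loss of the baseline.

In the finite model, write $P_\mu(z,x)$ for the mass of $n$ records $z$ followed by one more record $x$. Then

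$$B(\mu)=\sum_zP_\mu(z)\,\mathrm{RE}\big(P_\mu(\cdot\mid z)\,\|\,p^\circ_z\big).\tag{1}$$

In the Gaussian model, identify $P_\mu$ with its density and let $\psi_\mu=-P_\mu'/P_\mu$, the conditional mean of $Z-\theta$ given $Z$. For $d(z)=z-\psi(z)$,

$$s_d(\mu)=\int\psi_\mu^2\,dP_\mu-\int(\psi-\psi_\mu)^2\,dP_\mu .\tag{2}$$

Hence $B(\mu)$ is the Fisher information of $P_\mu$ (Brown, 1971).

Finally, for priors $H$, define

$$D(H)=\mathrm{RE}(P_H\|P_G),\qquad V(G,\kappa)=\inf\big\{B(G+aH):\ a\ge0,\ D(H)\le\kappa\big\}.$$

Note that $D$ compares distributions of data, not of parameters.

**Theorem 1.** *The following hold in both models.*

*(a) To every family $\mathcal K$ one can assign an estimator that is $e^{-\sqrt g}$-safe in the finite model and safe in the Gaussian model, with the following property. For every $G$, every $\kappa>0$, and every sequence of $\kappa$-families with $g\to\infty$,*

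$$\liminf\Gamma_G\ge V(G,\kappa).$$

*The estimator depends on neither $G$ nor $\kappa$. In the finite model it uses one spare record from each of $g$ classes. These records are unnecessary if $G$ is known.*

*(b) For every $G$, $\kappa>0$ and $\delta_g\to0$, there are $\kappa$-families of groups of size $g$ among $N=g^3$ classes such that all $\delta_g$-safe estimators based on $(Z_y)$, including those that know $G$, satisfy*

$$\limsup_{g\to\infty}\Gamma_G\le V(G,\kappa).$$

Exact safety cannot be required in the finite model. Suppose the baseline is add-one smoothing, the unique Bayes rule for the uniform prior. Averaging $S_k\ge0$ over that prior forces a safe estimator to equal the baseline on $k$.

## 3. Duality

In this section we turn $V$ into a rule that gains almost $V$, together with a test that detects every population the rule would harm.

We first make the spaces compact. In the Gaussian model, add a point $\infty$ to both the parameter space and the data space, and let $P_\infty$ be the point mass at $\infty$. Call the resulting parameter space $\bar\Theta$. In the finite model, $\bar\Theta=\Theta$. Priors on $\bar\Theta$ form a weakly compact convex set.

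A *test* is a continuous function $t$ on the compact data space. The map $H\mapsto\mathbf E_{P_H}t$ is continuous. By the Donsker–Varadhan formula,

$$D(H)=\sup_t\big\{\mathbf E_{P_H}t-\ln\mathbf E_{P_G}e^t\big\}.\tag{3}$$

Thus $D$ is convex and lower semicontinuous. It is infinite if $H$ charges $\infty$. Hence $\{D\le\kappa\}$ is a compact convex set of priors on $\Theta$.

A rule is *tame* if it outputs strictly positive densities (finite model), or equals $z-\psi(z)$ with $\psi$ continuously differentiable and compactly supported (Gaussian model). Tame rules form a convex set on which $s_d(\mu)$ is concave. They approach the supremum $B(\mu)$, by mixing with the baseline in the first case and by Eq. (2) in the second. Their gains are continuous on $\bar\Theta$, with $s_d(\infty)=0$.

We use the minimax theorem of Fan (1953). If $\Phi(u,d)$ is convex and lower semicontinuous in $u$ on a compact convex set, and concave in $d$ on a convex set, then $\min_u\sup_d\Phi=\sup_d\min_u\Phi$.

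**Lemma 2.** *(i) Let $\mathcal H$ be a nonempty compact convex set of priors on $\Theta$ on which $B>0$. If $v<\inf\{B(G+aH):a\ge0,\ H\in\mathcal H\}$, then some tame rule has $s_d(G)>v$ and $s_d(H)>0$ for all $H\in\mathcal H$.*

*(ii) Let $\mathcal B$ be a compact convex set of priors on $\bar\Theta$ on which $D>\kappa$, where $\kappa\ge0$. Then some test has $\mathbf E_{P_G}e^t<e^{-\kappa}$ and $\mathbf E_{P_H}t>0$ for all $H\in\mathcal B$.*

*Proof.* (i) The pairs $(u,uH)$ with $u\in[0,1]$ and $H\in\mathcal H$ form a compact convex set. The function

$$\Phi=(1-u)\big(s_d(G)-v\big)+s_d(uH)$$

is affine and continuous in the pair, and concave in tame $d$. Its supremum over $d$ is $B((1-u)G+uH)-(1-u)v$. This is positive for $u<1$ by homogeneity, and for $u=1$ by assumption. By the minimax theorem, one $d$ makes $\Phi$ positive for all pairs. Take $u=0$ and $u=1$.

(ii) If $\mathcal B$ is empty, take a constant. Otherwise, the minimax theorem applied to Eq. (3) gives a test with $\min_{\mathcal B}\mathbf E_{P_H}t-\ln\mathbf E_{P_G}e^t>\kappa$. Adding a suitable constant to $t$ gives both inequalities. ■

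A *certificate* is a pair $(d,t)$ of a tame rule and a test such that

$$\max\{s_d(H),\ \mathbf E_{P_H}t\}>0\qquad\text{for every prior }H\text{ on }\bar\Theta.\tag{4}$$

By compactness, the left side is then at least some $\varepsilon>0$. The definition does not involve $G$, which will let us adapt to an unknown prior.

**Lemma 3.** *If $0\le v<V(G,\kappa)$, then some certificate has $s_d(G)>v$ and $\mathbf E_{P_G}e^t<e^{-\kappa}$.*

*Proof.* We first check that $B>0$ on $\mathcal H=\{D\le\kappa\}$. In the Gaussian model, every probability density has positive Fisher information.

In the finite model, suppose $B(H)=0$ for some $H\in\mathcal H$. By Eq. (1), $P_H(x\mid z)=p_z^\circ(x)>0$ whenever $P_H(z)>0$. By exchangeability, $(z_2,\dots,z_n,x)$ then has positive mass for every $x$. Iterating shows that $P_H$ has full support. Consequently $P_{G+aH}(\cdot\mid z)-p_z^\circ=O(1/a)$ for every $z$ as $a\to\infty$. Bounding relative entropy by the chi-square divergence in Eq. (1) gives $B(G+aH)=O(1/a)$. This contradicts $V>0$.

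Now take $d$ from Lemma 2(i). The compact convex set $\mathcal B=\{H:s_d(H)\le0\}$ is disjoint from $\mathcal H$, so Lemma 2(ii) supplies $t$. ■

## 4. Performance Guarantees

We prove Theorem 1(a) in two steps. We first attain $V$ with very little harm. We then remove the remaining harm in the Gaussian model. The concentration inequalities we use can be found in Boucheron et al. (2013).

We will need Stein's (1981) identity. If $h$ is bounded and Lipschitz, the estimator $Z-h(Z)$ has

$$S_y=\mathbf E\big[2\,\partial_yh_y-h_y^2\big].\tag{5}$$

**Lemma 4.** *Theorem 1(a) holds with "$e^{-\sqrt g}$-safe" in both models.*

*Proof.* Certificates form a separable metric space under the uniform distances between tests, and between the functions $\ln d$ or $(\psi,\psi')$. Fix a dense sequence $(d_j,t_j)_{j\ge1}$. The inequalities of Lemma 3 are open conditions, so they can always be met within this sequence.

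Say that $j$ *passes* if $\sum_{y\in k}t_j(Z_y)\le0$ for every $k\in\mathcal K$. Let $d_0$ be the baseline, which always passes. Give each rule a score $U_j$:

- In the Gaussian model, $U_j$ is the average of $(2\psi_j'-\psi_j^2)(Z_y)$ over all classes.
- In the finite model, $U_j$ is the average log likelihood ratio of $d_j$ to the baseline on the spare records. If $G$ is known, it is $s_{d_j}(G)$.

Among the passing indices $j\le J$, choose one of highest score and apply that rule to every class. We fix $J$ at the end. Below, $c_j$ and $C_j$ are positive constants that depend only on the $j$th certificate.

*Safety.* Fix $\boldsymbol\theta$ and $k\in\mathcal K$, and let $H_k$ be the empirical distribution of $(\theta_y)_{y\in k}$. Let $Q_{j,k}$ be the realized loss of the baseline minus that of $d_j$, averaged over $k$. Its terms are independent and sub-Gaussian, uniformly in $\boldsymbol\theta$. Indeed, they are bounded in the finite model and equal $2(Z_y-\theta_y)\psi_j(Z_y)-\psi_j(Z_y)^2$ in the Gaussian model.

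The mean of $Q_{j,k}$ is $s_{d_j}(H_k)$. The average of $t_j(Z_y)$ over $k$ has mean $\mathbf E_{P_{H_k}}t_j$. By Eq. (4), one of these means is at least $\varepsilon_j>0$. Hoeffding's inequality therefore gives

$$\mathbf P(j\text{ passes and }Q_{j,k}<0)\le e^{-c_jg}.$$

By Cauchy–Schwarz, however we choose among the passing rules,

$$S_k\ge-\sum_{1\le j\le J}C_je^{-c_jg/2}.\tag{6}$$

*Gain.* Under $G$, both $U_j$ and $Q_{j,\mathcal Y}$ have mean $s_{d_j}(G)$ and variance at most $C_j^2/g$. The chosen score is at least $U_0=0$, and at least $U_i$ whenever $i$ passes. Hence, for every $i\le J$,

$$\Gamma_G\ge s_{d_i}(G)\,\mathbf P(i\text{ passes})-3\sum_{1\le j\le J}C_j/\sqrt g.\tag{7}$$

Let $J=J(g)$ tend to infinity so slowly that the sum in Eq. (6) is at most $e^{-\sqrt g}$ and the sum in Eq. (7) tends to zero. We allow $J=0$ for small $g$.

If $V=0$, take $i=0$. Otherwise, given $0\le v<V$, take $i$ as in Lemma 3. By Markov's inequality and the definition of a $\kappa$-family,

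$$\mathbf P(i\text{ fails})\le\sum_{k\in\mathcal K}\big(\mathbf E_{P_G}e^{t_i}\big)^{|k|}\le\big(e^\kappa\,\mathbf E_{P_G}e^{t_i}\big)^g\to0 .$$

Thus $\liminf\Gamma_G\ge v$. ■

For the rest of this section we work in the Gaussian model. To pay for the remaining harm, we need an estimator that strictly helps all groups at once. We obtain it by scaling the shrinkage to the most dispersed group. Let $\chi$ denote clipping to $[-6,6]$, and define

$$\rho(z)=1+\max_{k\in\mathcal K\cup\{\mathcal Y\}}\frac1{|k|}\sum_{y\in k}|z_y|,\qquad h^\circ_y(z)=\frac{\chi(z_y/\rho)+\frac14\tanh z_y}{100\,\rho}.$$

The first term resembles the truncated estimator of Stein (1981). The second will give the optimal order of gain in Section 6.

**Lemma 5.** *If $g\ge3$, then for every $\boldsymbol\theta$ and every $k\in\mathcal K\cup\{\mathcal Y\}$, the estimator $Z-h^\circ(Z)$ satisfies*

$$S_k\ge\mathbf E\Big[\frac1{2000\,\rho^2}+\frac1{200\,\rho\,|k|}\sum_{y\in k}\operatorname{sech}^2Z_y\Big].$$

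*Proof.* The map $h^\circ$ is bounded and Lipschitz. Put $u_y=z_y/\rho$. Almost everywhere,

$$100\,\partial_yh_y^\circ=\frac{\chi'(u_y)-\big(\chi'(u_y)u_y+\chi(u_y)+\frac14\tanh z_y\big)\partial_y\rho}{\rho^2}+\frac{\operatorname{sech}^2z_y}{4\rho}.$$

The maximum defining $\rho$ is almost everywhere attained by a single group. Hence $\sum_y|\partial_y\rho|=1$ and $\sum_y|u_y\,\partial_y\rho|\le1$. The average of $|u_y|$ over $k$ is below one, so $\chi'(u_y)=1$ for at least $5|k|/6$ members of $k$. Also, $|\chi'(u)u+\chi(u)|\le2|u|$. The first numerator, summed over $k$, is therefore at least

$$\tfrac56|k|-2-\tfrac14\ge\tfrac1{12}|k|,$$

where we used $|k|\ge3$.

Since $\chi(u)^2\le6|u|$, the average of $(h^\circ_y)^2$ over $k$ is at most $(\sqrt6+\frac14)^2/(100\rho)^2<8/(100\rho)^2$. The claim follows from Eq. (5), because $1/600-8/10^4>1/2000$. ■

The next theorem turns any nearly safe estimator into a safe one, for any family of large groups.

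**Theorem 6.** *Let $R\ge10^5$ and $g\ge R^{16}$. For every $R^{-4}$-safe estimator there is a safe estimator whose gain $\Gamma_G$, for every $G$, is smaller by at most*

$$2/R+3R^4\sqrt{\mathbf P_G(\rho(Z)>R)}.$$

*Proof.* Write the given estimator as $Z-h(Z)$, averaging out any randomization. Put $\xi=Z-\boldsymbol\theta$. The gain $S_y[h]=\mathbf E[2\xi_yh_y-h_y^2]$ is concave in $h$ and at most one.

Let $\tilde h$ be $h$ clipped coordinatewise to $[-L,L]$, where $L=R^2$. Clipping raises the loss $(\xi_y-h_y)^2$ by at most $(|\xi_y|-L)_+^2\le\xi_y^4/(16L^2)$. Hence $S_y[\tilde h]\ge S_y[h]-R^{-4}$.

Let $T=\min\{1,(R+1-\rho)_+\}$. The new estimator is $Z-h^*(Z)$, where

$$h^*=(1-1/R)\,T\tilde h+h^\circ/R .$$

Fix $\boldsymbol\theta$ and $k\in\mathcal K$, and put $r=\mathbf E\rho(Z)$. By concavity, Lemma 5 and Jensen's inequality,

$$S_k[h^*]\ge(1-1/R)\,S_k[T\tilde h]+\frac1{2000\,R\,r^2}.\tag{8}$$

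Both $\rho$ and $T$ are $g^{-1/2}$-Lipschitz in the Euclidean norm.

Suppose first that $r\le2R$, and let $\bar T=\mathbf ET$. The Gaussian Poincaré inequality gives $\mathbf E(T-\bar T)^2\le1/g$. Thus

$$\big|S_y[T\tilde h]-S_y[\bar T\tilde h]\big|\le\mathbf E\big[|T-\bar T|\,(2L|\xi_y|+2L^2)\big]\le4L^2/\sqrt g\le4R^{-4}.$$

By concavity, $S_k[\bar T\tilde h]\ge\bar T\,S_k[\tilde h]\ge-2R^{-4}$. The right side of Eq. (8) is therefore at least $-6R^{-4}+1/(8000R^3)>0$.

Suppose next that $r>2R$. Then $r-R-1\ge r/3$, and Gaussian concentration gives $\mathbf P(T>0)\le e^{-gr^2/18}$. Hence

$$S_y[T\tilde h]\ge-3L^2\sqrt{\mathbf P(T>0)}\ge-3R^4e^{-gr^2/36}\ge-\frac{108R^4}{g\,r^2}.$$

The right side of Eq. (8) is again positive. This proves safety.

Finally, $T=1$ when $\rho\le R$. Under $G$, replacing $\tilde h$ by $T\tilde h$ thus costs at most $3L^2\sqrt{\mathbf P_G(\rho>R)}$. Clipping costs at most $R^{-4}$. Mixing with $h^\circ$ costs at most $1/R$, since $S_{\mathcal Y}[h^\circ]\ge0$. ■

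*Proof of Theorem 1(a).* Only the Gaussian model remains. Suppose $\mathbf E_{P_G}e^{\gamma|Z|^p}=e^\beta<\infty$ with $p\ge1$, as our assumption on $G$ ensures for $p=1$. For a $\kappa$-family, Jensen's inequality, a Chernoff bound and a union bound give

$$\mathbf P_G\Big(\rho-1>\big((\beta+\kappa+u)/\gamma\big)^{1/p}\Big)\le2e^{-ug}\qquad(u\ge0).\tag{9}$$

Apply Theorem 6 with $R=g^{1/16}$ to the estimator of Lemma 4, using the baseline when $R<10^5$. By Eq. (9) with $u=1$, the loss of gain tends to zero. ■

## 5. A Matching Upper Bound

We now draw the parameters of one random group from $H$ and all other parameters from $G$. If $D(H)<\kappa$, the other classes reveal almost nothing about this change. The estimator must therefore treat each class by a rule that serves both $G$ and $H$. The last step of the proof adapts the soft covering argument of Wyner (1975) and Han and Verdú (1993). Related detection problems are studied by Addario-Berry et al. (2010).

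*Proof of Theorem 1(b).* Divide the classes into $g$ blocks of size $g^2$. Draw $M=\lfloor e^{\kappa g}\rfloor$ groups $k_1,\dots,k_M$ independently, each containing one uniformly chosen class from every block. They form a $\kappa$-family. Let $\Gamma^*$ be the supremum of $\Gamma_G$ over its $\delta_g$-safe estimators. It suffices to prove

$$\limsup_{g\to\infty}\mathbf E\,\Gamma^*\le B(G+aH)\tag{10}$$

whenever $a\ge0$ and $D(H)\le\kappa$. We can then pick, for each $g$, a family with $\Gamma^*\le\mathbf E\,\Gamma^*$.

*Reduction.* Let $\ell=dP_H/dP_G$. We claim that we may assume $D(H)<\kappa$ and $\sigma^2:=\mathbf E_{P_G}(\ell-1)^2<\infty$.

The second condition is automatic in the finite model. In the Gaussian model, let $H_A$ be $H$ conditioned on $[-A,A]$. Writing $\phi$ for the standard normal density, we have $P_{H_A}(z)\le\phi(z)e^{A|z|}$ and $P_G(z)\ge c\,\phi(z)e^{-C|z|}$, so the condition holds for $H_A$.

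For large $A$ we have $H_A\le2H$, and dominated convergence gives $D(H_A)\to D(H)$. It also gives $B(G+aH_A)\to B(G+aH)$, since

$$P_\mu'(z)^2/P_\mu(z)\le\int(z-\theta)^2\phi(z-\theta)\,d\mu(\theta).$$

In either model, replacing a prior $H$ by $(1-u)H+uG$ multiplies $D$ by at most $1-u$. It raises $B(G+aH)$ by at most $u(1+a)b$. Taking $u$ small and then $A$ large proves the claim.

*Combining the constraints.* Let $\mathbf E_i$ denote expectation when the parameters are independent, with law $H$ on $k_i$ and $G$ elsewhere. For a $\delta_g$-safe estimator, $\mathbf E_iS_{k_i}\ge-\delta_g$. Averaging over $i$ gives

$$\Gamma_G-a\delta_g\le\frac1N\sum_y\Big(\mathbf E_GS_y+\frac{ag^2}M\sum_{i:\,y\in k_i}\mathbf E_iS_y\Big).\tag{11}$$

Fix $y$. Once the other classes' data and any randomization are fixed, the estimate for $y$ is a rule $d$. For $y\in k_i$, the other classes' data have likelihood ratio $\prod_{x\in k_i\setminus y}\ell(Z_x)$ under $\mathbf E_i$ relative to $\mathbf E_G$. Put

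$$W=\frac1M\sum_{i=1}^M\zeta_i,\qquad\zeta_i=g^2\,\mathbf 1[y\in k_i]\prod_{x\in k_i\setminus y}\ell(Z_x).$$

Gains are bounded above, so we may exchange integrals. The $y$th term of Eq. (11) then equals

$$\mathbf E_G\big[s_d(G)+aW\,s_d(H)\big]\le\mathbf E_G\,B(G+aWH)\le B(G+aH)+b(1+a)\,\mathbf E_G|W-1|.$$

For the last inequality, write $G+aWH$ as $W(G+aH)+(1-W)G$ if $W\le1$, and as $(G+aH)+a(W-1)H$ otherwise.

*Soft covering.* It remains to show that $\mathbf E|W-1|\to0$, where the expectation now includes the groups. By symmetry it does not depend on $y$.

Given the data, the $\zeta_i$ are independent and identically distributed. Their conditional mean $\bar W$ is the product of the block averages of $\ell(Z_x)$ over the $g-1$ blocks not containing $y$. Hence $\mathbf E\zeta_i=1$, and

$$\mathbf E(\bar W-1)^2=(1+\sigma^2/g^2)^{g-1}-1\to0 .$$

Choose $D(H)<\kappa'<\kappa$. Let $\zeta_i'$ equal $\zeta_i$ if $\zeta_i\le g^2e^{\kappa'g}$, and zero otherwise. By a change of measure, $\mathbf E(\zeta_i-\zeta_i')$ is the probability that a sum of $g-1$ independent copies of $\ln\ell(Z)$, with $Z\sim P_H$, exceeds $\kappa'g$. This tends to zero by the law of large numbers. Moreover, $\mathbf E(\zeta_i')^2\le g^2e^{\kappa'g}$. Therefore

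$$\mathbf E|W-\bar W|\le2\,\mathbf E(\zeta_1-\zeta_1')+\sqrt{g^2e^{\kappa'g}/M}\to0 .$$

This proves Eq. (10). ■

## 6. Specific Priors and Families

Throughout this section we use the Gaussian model. We begin with a Gaussian prior, for which $B(G)$ is the limiting gain of James–Stein shrinkage toward the pooled mean.

**Theorem 7.** *Let $G$ be any Gaussian prior. Then $V(G,\kappa)=B(G)$ if and only if $\kappa\le(1-\ln2)/2$.*

*Proof.* By translation, assume $P_G=N(0,\tau^2)$. The Bayes rule $d$ has $\psi_G(z)=z/\tau^2$. Put $r=\mathbf E_{P_H}Z^2/\tau^2$. Then $s_d(H)=(2-r)/\tau^2$. The Gaussian maximizes entropy for a given second moment, so

$$D(H)\ge(r-1-\ln r)/2 .$$

For every $r\ge1$, a centered Gaussian $H$ attains equality.

If $\kappa\le(1-\ln2)/2$, then $D(H)\le\kappa$ implies $r\le2$. Hence $B(G+aH)\ge s_d(G)+a\,s_d(H)\ge B(G)$, with equality at $a=0$.

Otherwise, choose a centered Gaussian $H$ with $r>2$ and $D(H)\le\kappa$. By Eq. (2),

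$$B(G+aH)=B(G)+a\,s_d(H)+a\int\frac{aP_H}{P_G+aP_H}\,(\psi_H-\psi_G)^2\,dP_H .$$

The integral tends to zero as $a\to0$ by dominated convergence. Since $s_d(H)<0$, we get $V<B(G)$. ■

Thus any $(e/2)^{g/2}\approx1.166^g$ groups of size $g$ can be protected at no asymptotic cost, whatever the variance of the prior. No larger base has this property.

Theorem 1 concerns the worst family with a given $\kappa$. We next consider the family $\mathcal K_{N,g}$ of *all* subsets of size $g$, which is a $\kappa$-family for $\kappa=\ln(eN/g)$. Protecting it protects every larger subset too, so the groups need not be named in advance. Let $\Gamma^*_G(N,g)$ be the supremum of $\Gamma_G$ over its safe estimators.

**Lemma 8.** *For every measurable $w:\mathbb R\to[0,1]$ and every $a\ge0$,*

$$\Gamma_G^*(N,g)\le B\big((1+aw)G\big)+\frac aN\,\mathbf E\Big(g-\sum_yw(\theta_y)\Big)_+ .$$

*Proof.* The vertices of $\{c\in[0,1]^N:\sum_yc_y\ge g\}$ are indicators of sets of size at least $g$. A safe estimator thus has $\sum_yc_yS_y\ge0$ on this polytope. Any $c\in[0,1]^N$ can be moved into the polytope by raising its entries by a total of $(g-\sum_yc_y)_+$. Since $S_y\le1$,

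$$\sum_yc_yS_y\ge-\Big(g-\sum_yc_y\Big)_+ .$$

Take $c_y=w(\theta_y)$. Under $G$, the other classes are independent of $(\theta_y,Z_y)$, so $\mathbf E[(1+aw(\theta_y))S_y]\le B((1+aw)G)$. Averaging over $y$ completes the proof. ■

For groups containing a fixed fraction of the classes, we again obtain an exact limit.

**Theorem 9.** *For every prior $G$ and every $\alpha\in(0,1)$,*

$$\lim_{N\to\infty}\Gamma_G^*(N,\lceil\alpha N\rceil)=\inf\{B(G+aH):\ a\ge0,\ H\text{ a prior with }H\le G/\alpha\}.$$

*Proof.* For the upper bound, use Lemma 8 with $w=\alpha\,dH/dG$ and multiplier $a/\alpha$. The expectation in that lemma is at most $1+\sqrt N$.

For the lower bound, let $v$ be below the infimum. Lemma 2(i) and compactness give a tame rule with $s_d(G)>v$ and $s_d(H)\ge2\varepsilon>0$ for all $H\le G/\alpha$. The compact convex set

$$\mathcal B=\{\alpha H+(1-\alpha)H':\ H,H'\text{ priors on }\bar\Theta,\ s_d(H)\le\varepsilon\}$$

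does not contain $G$. Gaussian convolution is injective, so $D>0$ on $\mathcal B$. Take $t$ from Lemma 2(ii) with $\kappa=0$. Apply $d$ if $\sum_{y\in\mathcal Y}t(Z_y)\le0$, and the baseline otherwise.

Under $G$, the test passes with probability tending to one. For any $\boldsymbol\theta$ and any group $k$, either $s_d(H_k)>\varepsilon$ or the empirical distribution of all the parameters lies in $\mathcal B$. The argument for Eq. (6) then shows that the estimator is $Ce^{-cN}$-safe. Theorem 6 and Eq. (9) make it safe at vanishing cost. ■

Finally, we allow groups of any size. For $g\le2$ nothing can be gained. Indeed, once the parameters outside a group are fixed, the outside data act only as randomization. Admissibility of the baseline in dimensions one and two (Stein, 1956), together with strict convexity of the loss, forces a safe estimator to equal the baseline.

From $g=3$ onward, the explicit estimator of Lemma 5 has the optimal order. We show this for the Gaussian prior and for the Laplace prior that underlies HME.

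**Theorem 10.** *Let $G$ have density $f(\theta)\propto e^{-|\theta|^p/p}$ with $p\in\{1,2\}$. Up to absolute constant factors, for all $3\le g\le N$ and all $\kappa>0$,*

$$\Gamma_G^*(N,g)\asymp\big(\ln(eN/g)\big)^{-1/p},\qquad V(G,\kappa)\asymp(1+\kappa)^{-1/p}.$$

*Proof.* Consider any $\kappa$-family with $g\ge3$. Eq. (9) gives $\mathbf E_G\rho\le C(1+\kappa)^{1/p}$. Let $U\in[0,1]$ be the average of $\operatorname{sech}^2Z_y$ over all classes. By Lemma 5 and Cauchy–Schwarz, the safe estimator $Z-h^\circ(Z)$ has

$$\Gamma_G\ge\frac{\mathbf E[U/\rho]}{200}\ge\frac{(\mathbf EU)^2}{200\,\mathbf E\rho}\ge c\,(1+\kappa)^{-1/p}.$$

This gives the lower bound on $\Gamma_G^*$. By Theorem 1(b), it also gives the lower bound on $V$.

For the upper bounds, let $A\ge2$ and $u(\theta)=2\sqrt{f(0)}\,(1-|\theta|/A)_+$. Let $\mu$ have density $\max\{f,u^2\}$, and note that $u^2\ge f$ on $[-A/2,A/2]$. Convolution does not increase Fisher information, so

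$$B(\mu)\le4\int(u')^2+\int_{|\theta|>A/2}\frac{(f')^2}f\le\frac CA .$$

We can write $\mu=(1+aw)G$ with $a=4e^{A^p/p}$ and $0\le w\le1$. Taking $A^p/p=\frac12\ln(N/g)$ in Lemma 8 gives

$$\Gamma_G^*(N,g)\le C/A+4\sqrt{g/N}\le C'/A .$$

Next, $\mu-G$ has mass at least $\frac83f(0)A-1\ge1$. Its normalization $H$ thus has $dH/dG\le a$, and so $D(H)\le\ln a$. Choosing $A$ so that $\ln a=\kappa$ gives $V(G,\kappa)\le C/A$.

If either choice is incompatible with $A\ge2$, then $N/g$ or $\kappa$ is bounded by an absolute constant, and the trivial bound of one suffices. ■

## 7. Conclusion

We have determined how much related estimation problems can gain from one another when no group may lose. For large groups, the best guarantee is the value $V(G,\kappa)$ of a single-class problem, and it can be attained without knowing the prior. In the Gaussian model the protection is exact and extends to groups of three.

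Theorems 1 and 9 are asymptotic, and the constants in Theorem 6 are far from practical. Lemma 5 and Theorem 10 hold at all sizes. Safety holds for all parameter values, but we have measured the gain only under independent draws from one prior. The exact gain for an arbitrary given family, and under priors with deeper hierarchical structure, remains open.

## References

Addario-Berry, L., Broutin, N., Devroye, L., & Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.*, *38*, 3063–3092.

Bhagwat, P., Strawderman, W. E., & George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. *Recent Advances in Statistics* (pp. 511–528). Academic Press.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

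Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, *42*, 855–903.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.*, *70*, 417–427.

Deng, S., & Hsu, D. (2024). Multi-group learning for hierarchical groups. arXiv:2402.00258.

Duan, Y., & Wang, K. (2023). Adaptive and robust multi-task learning. *Ann. Statist.*, *51*. arXiv:2202.05250.

Dudík, M., Blei, D. M., & Schapire, R. E. (2007). Hierarchical maximum entropy density estimation. *Proc. 24th International Conference on Machine Learning*.

Efron, B., & Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. *J. Amer. Statist. Assoc.*, *67*, 130–139.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, *39*, 42–47.

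George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.*, *14*, 188–205.

Han, T. S., & Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, *39*, 752–772.

Hodges, J. L., & Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, *23*, 396–407.

James, W., & Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Stat. Prob.*

Rothblum, G. N., & Yona, G. (2021). Multi-group agnostic PAC learnability. *Proc. 38th International Conference on Machine Learning*.

Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. *J. Amer. Statist. Assoc.*, *75*, 973–976.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Stat. Prob.* (pp. 197–206).

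Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, *9*, 1135–1151.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, *21*, 163–179.
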